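# The Price of Consistency in Online MAP Inference of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Vectors arrive one at a time, and after every arrival we must hold $k$ of them whose probability under a determinantal point process (DPP) is nearly maximal. We determine how much is lost if at most $c$ of the $k$ vectors may be replaced per arrival. The optimal approximation ratio is $\binom{k}{\lceil (k-c)/2\rceil}e^{o(k)}$, which is $2^{k+o(k)}$ for $c=o(k)$. The lower bound holds even if the stream is known in advance. A randomized algorithm attains it whenever $c\to\infty$, and a deterministic one does so whenever $c$ outgrows $2^{O(\log^*k)}$. With $2^{O(\log^*k)}$ replacements per arrival, we also obtain the ratio $(e+\epsilon)^k$ in deterministic polynomial time, matching the base of Nikolov's offline algorithm.

## 1 Introduction

Determinantal point processes are a standard model for selecting diverse subsets [Kulesza and Taskar, 2012]. Given vectors in $\mathbb R^d$, a set $S$ of $k$ of them has probability proportional to

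$$\mu(S)=\det(V_SV_S^T)=\mathrm{vol}^2(S),$$

where the rows of $V_S$ are the vectors of $S$. MAP inference asks for the most likely set of size $k$. Offline, it can be approximated within $e^{k+o(k)}$ in polynomial time [Nikolov, 2015].

Bhaskara, Karbasi, Lattanzi and Zadimoghaddam [2020] studied the online problem, motivated by applications that need a stable solution at all times. Their algorithm ONLINE-LS runs local search with a *stash* of previously selected vectors. It has ratio $k^{O(k)}$ and makes $O(\log\Delta)$ changes in total, where $\Delta$ is a condition number. This does not prevent one arrival from setting off a long chain of swaps with the stash. We ask what stability costs when it is required at every step:

*If at most $c$ vectors may be replaced per arrival, how likely a set can be maintained?*

Write $\beta(k,c)=\binom{k}{\lceil (k-c)/2\rceil}$. Our contributions are the following.

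- A lower bound of $\beta(k,c)e^{-o(k)}$. It holds on a fixed stream of $O(k^2)$ vectors with norms in $[1,2]$. (See Theorem 3.1.)

- (Main contribution) Matching upper bounds. For $c\ge4\lceil\sqrt k\rceil$, a deterministic algorithm achieves $\beta(k,c)e^{o(k)}$. The ratio $(2+\epsilon)^k$ needs only $O_\epsilon(1)$ swaps per arrival with randomization, and $O_\epsilon(1)\cdot2^{O(\log^*k)}$ without. (See Theorems 3.2 and 3.5.)

- A deterministic polynomial-time algorithm with ratio $(e+\epsilon)^k$ and $O_\epsilon(1)\cdot2^{O(\log^*k)}$ swaps per arrival. (See Theorem 3.5.)

Consistency thus costs one bit of log-likelihood per selected item, whether the budget is $\log\log k$ or $k/\log k$. For $c=\rho k$ the cost is $H(\frac{1-\rho}2)$ bits per item, where $H$ is the binary entropy. None of the ratios or budgets depends on the dimension, the stream length or a condition number.

Our algorithms may store the whole stream. To save memory, one can feed them only the vectors that ONLINE-LS retains. This keeps its $k^{O(k)}$ ratio and its $O(k+\log\Delta)$ stored vectors, and adds our per-arrival guarantee.

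### 1.1 Related work

**Online and streaming volume maximization.** Mahabadi et al. [2020] and Woodruff and Yasuda [2022] trade memory against approximation. Reddy et al. [2022] extend local search with a stash to nonsymmetric DPPs. We know of no earlier algorithm that has ratio $2^{O(k)}$ and makes $o(k)$ changes per arrival, and of no earlier lower bound in terms of $c$.

**Consistent submodular maximization.** The per-arrival model is that of Dütting et al. [2024, 2025]; see Fu et al. [2026] for recent sharp results. These works give constant factors for nonnegative monotone submodular functions. The function $\log\det$ is neither nonnegative nor monotone, and a constant factor for it would not give a multiplicative guarantee for $\mu$. From Dütting et al. [2025] we take the scheme of moving between periodically recomputed solutions while keeping recent arrivals at hand. Their guarantee is in expectation, so the quality during a transition can be ignored. Here the transition determines the answer. Ohsaka and Matsuoka [2022] study offline transitions for submodular functions, and the greedy ordering in Lemma 3.3 is used as in their work.

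**Negative dependence.** We use the theory of strongly Rayleigh measures [Feder and Mihail, 1992, Borcea et al., 2009, Pemantle and Peres, 2014]. Lemma B.1 is a multi-element relative of the exchange inequality of Anari et al. [2021]. Greedy removal and local search over multisets are standard in subset selection and optimal design [Avron and Boutsidis, 2013, Madan et al., 2019].

## 2 Preliminaries

After seeing $v_1,\dots,v_t$, an algorithm outputs a set $S_t$ of at most $k$ of these vectors. We put $\mu(S)=0$ if $|S|\ne k$. Let $\mathrm{OPT}(P)=\max_{S\subseteq P}\mu(S)$, and let $\mathrm{OPT}_t$ be the optimum of the first $t$ vectors. The algorithm has *recourse* $c$ if always $|S_t\setminus S_{t-1}|\le c$. It has *ratio* $\alpha$ if always $\mu(S_t)\ge\mathrm{OPT}_t/\alpha$. For randomized algorithms the stream is fixed in advance. Logarithms are natural.

An *item* is a labelled copy of a stream vector. A set of items with $\mu>0$ contains no two copies of one vector, and forgetting labels does not increase recourse. For weights $x\ge0$ on items, define

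$$Z(x)=\sum_{|S|=k}\mu(S)\prod_{a\in S}x_a,\qquad Z(P)=Z(\mathbf 1_P).$$

By Cauchy–Binet, $Z(x)$ is the $k$th elementary symmetric function of the eigenvalues of $\sum_ax_aaa^T$. So it is computable in polynomial time, and copies can be merged by adding their weights. The polynomial $Z$ is real stable [Borcea et al., 2009, Anari et al., 2016], which has the following known consequences.

**Fact 2.1.**

1. *[Borcea et al., 2009] If $f$ is $Z$ or an iterated partial derivative of $Z$, then $\partial_af\,\partial_bf\ge f\,\partial_a\partial_bf$ on the nonnegative orthant.*
2. *[Gårding, 1959] The function $\log Z$ is concave on the nonnegative orthant.*
3. *[Pemantle and Peres, 2014, Proposition 2.2] Draw $S$ proportionally to $\mu$, subject to containing some prescribed items and avoiding others. If $0<\Pr(a\in S)<1$, the laws of $S$ given $a\notin S$ and given $a\in S$ can be coupled so that the two sets differ by one swap.*

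By part 1, all second partial derivatives of $\log Z$ are nonpositive. Integrating, and using continuity at the boundary, gives

$$Z(x+y+y')\,Z(x)\le Z(x+y)\,Z(x+y')\qquad(x,y,y'\ge0).\tag{1}$$

In particular, $\log Z$ is a monotone submodular set function.

To *evict* from a set $C$ with $|C|>k$ is to remove the item whose removal leaves $Z$ largest. Since $\sum_{a\in C}Z(C-a)=(|C|-k)Z(C)$,

$$\text{an eviction retains at least the fraction }1-k/|C|\text{ of }Z(C).\tag{2}$$

**Initialization.** Our algorithms prepend $k$ dummy vectors of infinitesimal length $\tau$ along new orthogonal axes, so that the optimum is always positive. Dummies are omitted from the output. All deterministic decisions compare polynomials in $\tau$, and we resolve them by lowest-order coefficients. On a finite stream this agrees with the run for every sufficiently small $\tau>0$. A finite ratio then excludes dummies from $S_t$ as soon as the real optimum is positive. The randomized algorithm uses the limits of its sampling laws as $\tau\to0$, and couplings pass to the limit by compactness.

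## 3 Consistent volume maximization

We first show where the loss comes from (Section 3.1). We then match it for large budgets (Section 3.2) and for nearly constant ones (Section 3.3).

### 3.1 A barrier between two bases

**Theorem 3.1.** *For every $k\ge2$ there is a stream of $n=2k(k+1)$ vectors in $\mathbb R^k$, with norms in $[1,2]$, such that the following holds for all $1\le c\le k$. Every sequence of solutions with recourse $c$ has a time $t\ge k$ at which*

$$\mathrm{OPT}_t/\mu(S_t)\ge\beta(k,c)\,e^{-O(\sqrt{k\log k})}.$$

The theorem applies to every outcome of a randomized algorithm. Such an algorithm therefore suffers this ratio at some fixed time with probability at least $1/n$.

**Outline.** Take the standard basis and a random orthonormal basis. Each has determinant one, but every mixture of $k-j$ vectors from the first and $j$ from the second has $\mu\le e^{o(k)}/\binom kj$. We present the second basis repeatedly at slowly growing scales. The solution must eventually move to it, and with steps of size $c$ it cannot avoid coming within $c/2$ of $j=k/2$. The proof is in the supplement, Section A.

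### 3.2 Crossing the barrier with a large budget

**Theorem 3.2.** *For $k\ge36$ and $4\lceil\sqrt k\rceil\le c\le k$, there is a deterministic algorithm with recourse $c$ and ratio $\beta(k,c)\,e^{O(\sqrt k\log k)}$.*

We need two lemmas, both proved in Section B. The first says that no barrier is much deeper than the random one.

**Lemma 3.3.** *Let $A,B$ be sets with $\mu(A),\mu(B)>0$. There are $k$-sets $R_0=A,R_1,\dots,R_k=B$, each at most one swap from the previous one, such that*

$$\mu(R_j)\ge\frac{\min\{\mu(A),\mu(B)\}}{k\binom kj}.$$

The second says that a good set of items stays good when recent arrivals are added to it.

**Lemma 3.4.** *Let $X$ consist of at most $N$ copies of vectors of $\mathcal V$. Let $W$ be a set of at most $w$ new vectors, where $1\le w\le N$. Then*

$$\frac{Z(X\cup W)}{\mathrm{OPT}(\mathcal V\cup W)}\ge\Big(\frac{w}{eN}\Big)^{w}\frac{Z(X)}{\mathrm{OPT}(\mathcal V)}.$$

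**Epochs.** Cut the stream into epochs of $w$ arrivals. Let $W_r$ be the arrivals of epoch $r$, let $\mathcal V_r$ be everything seen by its end, and let $T_r$ be an optimum of $\mathcal V_r$. Here $\mathcal V_0=T_0$ is the set of dummies. Let $T'_r$ be the best $k$-subset of $T_{r-1}\cup W_r$, with $T'_0=T_0$.

Put $E=(e(k+w)/w)^w$. Lemma 3.4 and the bound $\binom{k+w}{k}\le E$ give $\mu(T'_r)\ge\mathrm{OPT}(\mathcal V_r)/E^2$. During epoch $r+1$ we follow the path of Lemma 3.3 from $T'_r$ to $T_r$, which therefore satisfies

$$\mu(R_j)\ge\frac{\mathrm{OPT}(\mathcal V_r)}{kE^2\binom kj}.\tag{3}$$

*Proof of Theorem 3.2.* Take $w=\lceil\sqrt k\rceil$, $c'=c-2w\ge2w$, and $m=\lceil(k-c')/2\rceil\le k/2$. Choose indices $0=j_0\le\dots\le j_w=k$ with gaps at most $c'$, none of them strictly between $m$ and $k-m$. This is possible because $k-2m\le c'$ and $2\lceil m/c'\rceil+1\le k/c'+3\le w$.

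At the $i$th arrival of an epoch, output the best $k$-subset of $R_{j_i}\cup W$, where $W$ holds the epoch's arrivals so far. The last output of epoch $r$ is $T'_r$, which is where the next path starts. Each output is within $w$ swaps of $R_{j_i}$, so the recourse is at most $c'+2w=c$.

By (3) and Lemma 3.4, the ratio is at most $kE^4\binom km$. Finally, $m=\lceil(k-c)/2\rceil+w$, so $\binom km\le k^w\beta(k,c)$. ∎

### 3.3 A layered stash for small budgets

The main result is the following.

**Theorem 3.5.** *For every $\epsilon\in(0,\frac12)$ there are algorithms with the following guarantees.*

1. *A randomized algorithm has recourse $O(\frac1\epsilon\log\frac1\epsilon)$ on every run. At each time its ratio is at most $(2+\epsilon)^k$ with probability $1-e^{-\Omega(\epsilon k)}$.*
2. *A deterministic algorithm has recourse $O_\epsilon(1)\cdot2^{O(\log^*k)}$ and ratio $(2+\epsilon)^k$.*
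3. *A deterministic algorithm has recourse $O_\epsilon(1)\cdot2^{O(\log^*k)}$ and ratio $(e+\epsilon)^k$. For fixed $\epsilon$, its time per arrival is polynomial in the input seen so far.*

Since $\beta(k,c)=2^{k-o(k)}$ for $c\le4\lceil\sqrt k\rceil$, Theorems 3.1, 3.2 and 3.5 together give the trade-off stated in the abstract. For randomized algorithms it refers to failure probability $o(k^{-2})$ at each time.

**Algorithm outline.** We no longer take the best subset of $R_j\cup W$, because it may change too fast. We treat $R_j\cup W$ as a slowly changing pool and round it online. Formally, a *pool of size $N$* is a set $P$ of at most $N$ items that always has $Z(P)>0$. It changes by *updates*, each of which inserts or deletes one item. The main technical result says that one can keep up with the average $k$-subset of a pool.

**Theorem 3.6.** *Fix $K\ge1$ and $\epsilon>0$. Given a pool of size $N\le Kk$, one can maintain a $k$-set $S$ of items seen so far such that*

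$$\mu(S)\ge e^{-\epsilon k}\,Z(P)\Big/\binom Nk$$

*after every update. This can be done deterministically in polynomial time with $O_{K,\epsilon}(1)\cdot2^{O(\log^*k)}$ swaps per update. For a fixed update sequence, it can also be done with one swap per update and failure probability at most $e^{-\epsilon k}$ at each time.*

The deterministic algorithm keeps a sequence of ever smaller stashes, or *layers*. Each layer tracks the one above it by running Algorithm 1 after every $b$ updates. The last layer is the solution.

---
**Algorithm 1** Refreshing one layer (REFRESH)

1. Input: a pool $P$, its state $P'$ at most $b$ updates later, a set $C\subseteq P$, and parameters $M,q$
2. $C\leftarrow C\cup(P'\setminus P)$
3. $C\leftarrow(C\cap P')\cup J$, where $J\subseteq P'$ is the set of at most $b$ replacements from Lemma B.2
4. **while** $|C|>M$, evict from $C$
5. **while** $|C|<\min\{M,|P'|\}$, add any item of $P'\setminus C$
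6. **repeat** $qb$ times, unless $C=P'$: add the item of $P'\setminus C$ that increases $Z(C)$ most, then evict from $C$
7. Return $C$

---

**Why layers?** Going directly from a pool to $k$ items costs $O(\log k)$ in $\log Z$ per surplus item in our analysis. If we stop at $k+k/\theta'$ items, the cost is only $O(\log\theta')$ per surplus item. A surplus of $k/\theta$ can thus be cut to $k/e^{\sqrt\theta}$ at total cost $O(k/\sqrt\theta)$. These costs sum geometrically, and $O(\log^*k)$ layers reach size $k$. Each layer multiplies the number of updates by a constant.

Section C proves Theorem 3.6, and Section D derives Theorem 3.5 from it.

## 4 Conclusion

We determined the exponential rate at which a per-arrival budget limits online MAP inference. The loss comes from the drop in volume between two good solutions, and knowing the future does not reduce its rate. Two questions remain. We do not know whether deterministic algorithms need the factor $2^{O(\log^*k)}$, and we have not determined the optimal base for a fixed budget such as $c=2$. The results are theoretical: the algorithms that attain the optimal ratio take exponential time, and the constants in the deterministic rounding are large.

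# Supplementary Material

## A The barrier – Full proof

**Lemma A.1.** *There is an orthogonal $k\times k$ matrix $U$ all of whose $j\times j$ minors, for all $j$, have square at most $\kappa/\binom kj$, where $\kappa=e^{O(\sqrt{k\log k})}$.*

*Proof.* Let $U$ be Haar distributed. All its squared $j\times j$ minors have the same law. To compute its moments, let $\Gamma$ be a $k\times j$ standard Gaussian matrix with top $j\times j$ block $\Gamma_1$. The matrix $\Gamma(\Gamma^T\Gamma)^{-1/2}$ is distributed as $j$ columns of $U$ and is independent of $\Gamma^T\Gamma$. Its squared top minor $\xi$ satisfies $\det(\Gamma_1)^2=\xi\det(\Gamma^T\Gamma)$.

By Gram–Schmidt, $\det(\Gamma_1)^2$ is distributed as $\prod_{i=1}^j\chi^2_i$ and $\det(\Gamma^T\Gamma)$ as $\prod_{i=1}^j\chi^2_{k-j+i}$, each with independent factors. For an integer $p\ge1$ we have $\mathbb E(\chi_\ell^2)^p=\prod_{s=0}^{p-1}(\ell+2s)$. Therefore

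$$\mathbb E\,\xi^p=\prod_{s=0}^{p-1}\prod_{i=1}^j\frac{i+2s}{k-j+i+2s}\le\prod_{s=0}^{p-1}\frac{\binom{j+2s}{j}}{\binom kj}\le\frac{(k+1)^{p(p-1)}}{\binom kj^p}.$$

Sum $\big(\binom kj\xi\big)^p$ over the at most $4^k$ minors of $U$. For some $U$ the sum is at most $4^k(k+1)^{p(p-1)}$, so $\kappa=4^{k/p}(k+1)^{p-1}$ works. Take $p=\lceil\sqrt{k/\log k}\rceil$. ∎

*Proof of Theorem 3.1.* Let $u_1,\dots,u_k$ be the columns of $U$. The stream starts with the standard basis. Then, in round $r=0,1,\dots,2k$, it presents $2^{r/2k}u_i$ for $i=1,\dots,k$.

We may assume that $\mu(S_t)>0$ for all $t\ge k$. Let $j_t$ count the vectors of $S_t$ that arrived in the rounds. During round $r$, Lemma A.1 gives

$$\mu(S_t)\le2^{rj_t/k}\,\kappa\Big/\binom{k}{j_t},\qquad\text{while}\qquad\mathrm{OPT}_t\ge2^{r-1}.$$

So the ratio at any time $t\ge k$ is at least $\binom k{j_t}/(2\kappa)$.

At the end, $\mathrm{OPT}_n\ge4^k$. If $j_n\le k/2$, then $\mu(S_n)\le2^k\kappa$, and the ratio is at least $2^k/\kappa$.

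Otherwise, since $j_k=0$, some $t>k$ has $j_{t-1}\le k/2<j_t\le j_{t-1}+c$. The numbers $j_{t-1}$ and $k-j_t$ are at most $k/2$, and their sum is at least $k-c$. The larger one thus lies between $\lceil(k-c)/2\rceil$ and $k/2$. Hence the ratio at time $t-1$ or at time $t$ is at least $\beta(k,c)/(2\kappa)$. ∎

## B Paths and exchanges – Full proofs

### B.1 Proof of Lemma 3.3

Using copies, assume that $A$ and $B$ are disjoint. For $J\subseteq B$, let

$$\phi(J)=\partial_JZ(\mathbf 1_A)=\sum_{I\subseteq A}\mu(I\cup J).$$

This is positive, because the independent set $J$ can be extended from $A$ to an independent set of size $k$. Also $\phi(\emptyset)=\mu(A)$ and $\phi(B)=\mu(B)$. Fact 2.1(1), applied to $\partial_JZ$, shows that $\log\phi$ is submodular.

Build a chain $\emptyset=J_0\subset\dots\subset J_k=B$ by always adding the item that makes $\phi$ largest. By submodularity the increments of $\log\phi(J_j)$ are nonincreasing. Hence $\phi(J_j)\ge\min\{\mu(A),\mu(B)\}$ for all $j$.

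Let $\pi_j$ be the law proportional to $\mu$ on sets $S$ with $J_j\subseteq S\subseteq A\cup J_j$. Write $J_{j+1}=J_j+a$, and consider the law proportional to $\mu$ on $J_j\subseteq S\subseteq A\cup J_{j+1}$. Conditioned on $a\notin S$ it is $\pi_j$, and conditioned on $a\in S$ it is $\pi_{j+1}$. Composing the couplings of Fact 2.1(3) gives a random path of single swaps with $R_j\sim\pi_j$, $R_0=A$ and $R_k=B$.

The law $\pi_j$ has at most $\binom kj$ atoms, so

$$\Pr\Big[\mu(R_j)<\phi(J_j)\Big/\Big(k\tbinom kj\Big)\Big]\le1/k.$$

By a union bound over $j=1,\dots,k-1$, some path avoids all these events. ∎

### B.2 The exchange inequality

**Lemma B.1.** *For every item set $X$, every $k$-set $S$ and every $F\subseteq S$,*

$$\mu(S)\,Z(X)\le Z(\mathbf 1_X+\mathbf 1_F)\sum_{J\subseteq X,\ |J|=|F|}\mu\big((S\setminus F)\cup J\big).$$

*Proof.* Apply (1) with $x=\mathbf 1_X$, $y=\mathbf 1_F$ and $y'=s\mathbf 1_{S\setminus F}$. We have $Z(x+y+y')\ge s^{k-|F|}\mu(S)$. The polynomial $Z(x+y')$ has degree at most $k-|F|$ in $s$, and its coefficient of $s^{k-|F|}$ is the displayed sum. Divide by $s^{k-|F|}$ and let $s\to\infty$. ∎

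*Proof of Lemma 3.4.* Apply Lemma B.1 to an optimum $S$ of $\mathcal V\cup W$, with $F=S\cap W$. The first factor on the right is at most $Z(X\cup W)$. The sum has at most $(eN/w)^w$ terms, and each is at most $\mathrm{OPT}(\mathcal V)$. ∎

The same inequality lets us repair deletions.

**Lemma B.2.** *Let $C,P'\subseteq\hat P$, with $Z(P')>0$, $|P'|\le N$ and $|\hat P\setminus P'|\le b$, where $1\le b\le N$. In polynomial time one can find $J\subseteq P'$ with $|J|\le b$ and*

$$\frac{Z((C\cap P')\cup J)}{Z(P')}\ge\Big(\frac b{2eN}\Big)^b\,\frac{Z(C)}{Z(\hat P)}.$$

*Proof.* For each $k$-set $S\subseteq C$, apply Lemma B.1 with $X=P'$ and $F=S\setminus P'$. Sum the results over $S$. There are at most $2^b$ choices of $F$. For fixed $F$ and $J$, the nonzero terms come from distinct $k$-subsets of $(C\cap P')\cup J$. Thus

$$Z(C)Z(P')\le2^b\,Z(\hat P)\sum_{J\subseteq P',\ |J|\le b}Z((C\cap P')\cup J).$$

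The sum has at most $(eN/b)^b$ terms, so any $J$ that is at least as good as the average suffices.

The method of conditional expectations finds such a $J$. The sums it needs are computable by interpolation: if $Z(\mathbf 1_Y+s\mathbf 1_{Y'\setminus Y})=\sum_ih_is^i$, then

$$\sum_{J\subseteq Y',\,|J|=j}Z(Y\cup J)=\sum_{i\le j}h_i\binom{|Y'|-i}{j-i}.\qquad∎$$

## C Analysis of the layered stash – Full proofs

### C.1 One layer

Consider a pool of size $N$. Fix integers $b,q\ge1$ and $M$ with $k+b-1\le M<N$. Define

$$\lambda=\log\frac{M+1}{M+1-k},\qquad\Lambda=\log\frac{eN}b,\qquad G=(N-M)\Big(\lambda+\frac{3\Lambda}q\Big).\tag{4}$$

Note that $\lambda\le\Lambda-1$. By (2), an eviction from a set of more than $M$ items lowers $\log Z$ by at most $\lambda$.

The *gap* of $C\subseteq P$ is $\log(Z(P)/Z(C))$. We call $C$ *good* for $P$ if $|C|=\min\{M,|P|\}$ and its gap is at most $G$. Repeated eviction produces a good subset of the initial pool.

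**Lemma C.1.** *If $C$ is good for $P$, then Algorithm 1 returns a set that is good for $P'$. It adds at most $(q+3)b$ items and removes at most $(q+3)b$ items.*

*Proof.* Let $\hat P=P\cup P'$. By submodularity, after line 2 the gap relative to $\hat P$ is at most $G$. By Lemma B.2, after line 3 the gap relative to $P'$ is at most $G+b(\Lambda+\log2)$. At that point

$$\min\{M,|P'|\}-b\le|C|\le M+2b.$$

So line 4 makes at most $2b$ evictions, and line 5 makes at most $b$ additions. Afterwards the gap $g$ is at most $G+3b\Lambda$.

If $C=P'$, the gap is zero. Otherwise $|C|=M$ and $|P'\setminus C|\le N-M$. By submodularity, the item added in line 6 raises $\log Z(C)$ by at least $g/(N-M)$. The eviction that follows loses at most $\lambda$. It also loses no more than was just gained, since it could remove the added item. Hence $g$ never increases, and it falls by at least $3\Lambda/q$ per repetition while $g>G$. After $qb$ repetitions, $g\le G$.

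Adding up the changes in lines 2–6 gives the two counts. ∎

We next spread these changes over time.

**Lemma C.2.** *Given a pool $P$ of size $N$, one can maintain a pool $Q$ of size $M+6qb$ that undergoes at most $10q$ updates per update of $P$. After each update of $P$ has been processed, $Z(Q)\ge e^{-G}Z(P)$.*

*Proof.* Group the updates of $P$ into blocks of $b$. Let $P^r$ be the pool after block $r$, and let $I^r$ be the items inserted during that block. Let $C^0$ be good for $P^0$, and obtain $C^r$ from $C^{r-1}$ by Algorithm 1.

During block $r+1$ we keep $Q=Y\cup I$, where $I$ holds the items inserted so far in this block. For $r=0$, take $Y=C^0$. For $r\ge1$, start from $Y=C^{r-1}\cup I^r$. First insert the missing items of $C^r$, and then delete the items outside $C^r$. By Lemma C.1 this takes at most $(2q+7)b$ moves, and we perform $2q+7$ of them per update of $P$.

Thus $Q$ undergoes at most $2q+8\le10q$ updates per update of $P$, and $|Q|\le M+(q+5)b\le M+6qb$. It always contains $C^{r-1}$ or $C^r$, so $Z(Q)>0$.

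After an update has been processed, there is $s\in\{r-1,r\}$ such that $Q$ contains both $C^s$ and the set $I'$ of all items inserted since block $s$. By submodularity and monotonicity,

$$Z(Q)\ge Z(C^s\cup I')\ge e^{-G}Z(P^s\cup I')\ge e^{-G}Z(P).\qquad∎$$

### C.2 Proof of Theorem 3.6

**Randomized rounding.** We keep $S$ distributed as $\mu(S)/Z(P)$ on the $k$-subsets of $P$. The law for $P+a$ is a mixture of the law for $P$ and the law conditioned on containing $a$. By Fact 2.1(3), the laws for $P$ and $P+a$ can therefore be coupled within one swap. We use this coupling forwards for insertions and backwards for deletions. There are at most $\binom Nk$ sets, so those that violate the claimed bound have total probability at most $e^{-\epsilon k}$.

**Deterministic rounding.** We will choose a small constant $\gamma$ and then a large integer $q$. If $k$ is below a constant depending on $K$ and $\epsilon$, we recompute $S$ after each update by repeated eviction. This suffices by (2). So assume that $k$ is large.

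We chain layers from Lemma C.2, each taking the previous one as its pool. The losses $G$ add up, and the update counts multiply.

*Phase 1: reducing the surplus to about $2\gamma k$.* Let $h=\lceil\gamma k\rceil$, $N_i=k+ih$ and $m=\max\{2,\lceil(N-k)/h\rceil\}$. The given pool has size at most $N_m$. For $i=m,\dots,3$, pass from size $N_i$ to size $N_{i-1}$ with the parameters

$$b=\lfloor h/(6q^2)\rfloor,\qquad M=N_{i-1}-6qb\ \ge\ N_{i-2}.$$

In (4) we then have

$$N_i-M\le h(1+1/q),\qquad\lambda\le\log\Big(1+\frac k{(i-2)h}\Big),\qquad\Lambda=O(\log(Kq/\gamma)).$$

Since $(m-2)h\le N-k$,

$$\sum_{i=3}^mh\log\Big(1+\frac k{(i-2)h}\Big)\le\sum_{s=1}^{N-k}\log\Big(1+\frac ks\Big)=\log\binom Nk\le Kk.$$

So this phase loses at most $\log\binom Nk+O(Kk\log(Kq/\gamma)/q)$. It multiplies the number of updates by at most $(10q)^m$, and $m=O(K/\gamma)$.

*Phase 2: removing the surplus.* Let $\theta_0=k/(2h)\ge1/(4\gamma)$ and $\theta_{i+1}=\exp(\sqrt{\theta_i})$. For small $\gamma$ we have $\theta_{i+1}\ge4\theta_i$ and $\theta_{i+2}\ge e^{\theta_i}$. Suppose the current pool has size $k+\lfloor k/\theta_i\rfloor$, as it does for $i=0$.

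If $\theta_{i+1}\le k/14$, add a layer with $q=1$, $b=\lfloor k/(7\theta_{i+1})\rfloor$ and $M=k+b$. The new pool has size $k+7b\le k+\lfloor k/\theta_{i+1}\rfloor$. The loss is

$$G\le\frac{4k}{\theta_i}\log(28e\,\theta_{i+1})=O\big(k/\sqrt{\theta_i}\big).$$

Otherwise $\log k\le\sqrt{\theta_i}+3$, and we finish by running Algorithm 1 after every update with $M=k$ and $b=q=1$. By Lemma C.1 this maintains a $k$-set $S$ with at most four swaps per update. The loss is at most $(4k/\theta_i)\log(2ek)=O(k/\sqrt{\theta_i})$.

Phase 2 has $O(\log^*k)$ layers, and each multiplies the number of updates by at most $10$. Its total loss is $O(k/\sqrt{\theta_0})=O(k\sqrt\gamma)$, with an absolute constant.

Choose $\gamma$ so that Phase 2 loses at most $\epsilon k/2$. Then choose the $q$ of Phase 1 so that it loses at most $\log\binom Nk+\epsilon k/2$. All steps take polynomial time. ∎

## D Full proof of Theorem 3.5

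We use the epochs of Section 3.2 with $w=\lceil\delta k\rceil$, for a small constant $\delta$. During epoch $r+1$ the pool is $X\cup W$. Here $W$ holds the epoch's arrivals so far, and $X$ consists of copies of vectors of $\mathcal V_r$. The set $X$ is fixed in the first epoch. In later epochs it follows a schedule that is computed at the start of the epoch and spread evenly over its $w$ arrivals. We output the rounding from Theorem 3.6, with a parameter $\epsilon'$ that is a small constant multiple of $\epsilon$.

### D.1 The ratio $(2+\epsilon)^k$

In the first epoch, $X=T_0$. For $r\ge1$, epoch $r+1$ starts with $X=T_{r-1}\cup W_r$. We delete the $w$ items outside $T'_r$ and then follow the path from $T'_r$ to $T_r$. Each swap is performed as an insertion followed by a deletion. The schedule has at most $w+2k$ updates, so the pool undergoes $O(1/\delta)$ updates per arrival.

At all times $|X|\le k+w$, and $X$ contains some $R_j$. By (3) and Lemma 3.4,

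$$Z(X\cup W)\ge\frac{\mathrm{OPT}_t}{k2^kE^3}.$$

The pool has size $k+2w$, and $\binom{k+2w}{k}\le E^2$. So Theorem 3.6 gives the ratio

$$k\,2^kE^5e^{\epsilon'k}.$$

For $k\ge1/\delta$ we have $\log E=O(\delta k\log(1/\delta))$. Take $\delta$ to be a small constant multiple of $\epsilon/\log(1/\epsilon)$. The ratio is then at most $(2+\epsilon)^k$ for all $k\ge1/\delta$. For smaller $k$, always output an optimum, which takes at most $k<1/\delta$ swaps. The randomized and deterministic roundings give parts 1 and 2.

### D.2 The ratio $(e+\epsilon)^k$ in polynomial time

We replace the optimum $T_r$ by a multiset that can be computed efficiently. Fix a large integer $L$.

**Claim.** *In polynomial time one can find a multiset of $Lk$ vectors of $\mathcal V_r$ whose multiplicity vector $y_r$ satisfies $Z(y_r)\ge(L-2)^k\,\mathrm{OPT}(\mathcal V_r)$.*

*Proof.* Start with $L$ copies of the greedy solution, whose value is at least $\mathrm{OPT}(\mathcal V_r)/(k!)^2$ [Çivril and Magdon-Ismail, 2009]. While adding a copy of some vector multiplies $Z$ by more than $1+\frac1{L-2}$, add it and evict.

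By (2), each such step multiplies $Z$ by at least $\frac{L-1}{L-2}\cdot\frac{L-1}L>1+L^{-2}$. Since $Z\le2^{Lk}\mathrm{OPT}(\mathcal V_r)$ throughout, there are $O_L(k\log k)$ steps.

At termination, let $S$ be an optimum of $\mathcal V_r$. Because $Z$ is affine in each coordinate, repeated use of (1) gives

$$s^k\mu(S)\le Z(y_r+s\mathbf 1_S)\le\Big(1+\frac s{L-2}\Big)^kZ(y_r).$$

Divide by $s^k$ and let $s\to\infty$. ∎

In the first epoch, $X$ has multiplicities $Ly_0$. For $r\ge1$, epoch $r+1$ moves $X$ from $x=Ly_{r-1}+\mathbf 1_{W_r}$ to $x'=Ly_r$. We repeat the following $L$ times: insert one copy of the multiset $y_r$, then delete one copy of $y_{r-1}$. At the end we delete $W_r$. This takes $2L^2k+w$ updates, so the pool undergoes $O(L^2/\delta)$ updates per arrival. The pool has size $N=L(L+1)k+2w$.

Put $E'=(eN/w)^w$. By the claim, homogeneity and Lemma 3.4,

$$\min\{Z(x),Z(x')\}\ge\frac{(L(L-2))^k\,\mathrm{OPT}(\mathcal V_r)}{E'}.$$

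At every moment, the multiplicity vector of $X$ dominates $(1-i/L)x+(i/L)x'$ for some $i\in\{0,\dots,L\}$. By monotonicity and Fact 2.1(2), the same lower bound holds for $Z(X)$. A second use of Lemma 3.4 gives

$$Z(X\cup W)\ge\frac{(L(L-2))^k\,\mathrm{OPT}_t}{E'^2}.$$

Apply the deterministic rounding of Theorem 3.6, and use $\binom Nk\le(eN/k)^k$. The ratio is at most

$$e^k\Big(\frac{L^2+L+2}{L^2-2L}\Big)^kE'^2\,e^{\epsilon'k}.$$

For $k\ge1/\delta$ we have $\log E'=O(\delta k\log(L/\delta))$. Choosing $L$ large and then $\delta$ small makes the ratio at most $(e+\epsilon)^k$. For $k<1/\delta$, exhaustive search takes polynomial time and has constant recourse. This proves part 3. ∎
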